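# Critical Exploration Rates for Service Systems with Affinity: Stability Thresholds and the Price of a Common Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Pan, Li and Jin (2026) protect a service system by running a safe policy and passing control to the learned policy with probability $1/\|s\|$, where $\|s\|$ is the backlog. The agents coordinate through a common seed. We ask what it costs that Byzantine nodes hold this seed too. We treat safe policies whose recovery time lies between $\|s\|/\delta$ and about $K\|s\|/\delta$, depending on the affinity state. For exploration probability $c/\|s\|$, we find the exact worst-case critical value of $c$ for recurrence and for every moment of the return time. If the seed is refreshed with any fixed period, the critical value for a finite mean is $\delta/(K-1)$. If the seed is permanently known, it is $\delta/(K\log K)$. The matching attack uses one Byzantine router that only discards work. We also exhibit a queue at load $0.8$ that the original rule makes transient without any attacker, and we give a one-variable modification that restores exponential return times.

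## 1. Introduction

### 1.1. Motivation

In a service system with affinity, one decision can have a lasting effect. If a server evicts its key-value cache, no queue changes length, but every waiting request becomes slower to serve. The delay caused is proportional to the backlog. An action that costs order $\|s\|$ and is taken with probability $1/\|s\|$ does not become negligible as the system fills up.

A common seed creates a second difficulty. Byzantine nodes cannot be identified, so they receive the seed and can compute every future coin. They cannot change the coins. They can, however, steer the backlog to the level at which a particular coin triggers exploration.

In this paper, we pursue three objectives: (1) to determine how much exploration a safe policy tolerates when its recovery time depends on affinity; (2) to determine how much of this tolerance is lost when the seed is known; and (3) to remove that loss.

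### 1.2. Related work

Jiang et al. (2026, Proposition 3.9) establish geometric ergodicity of their mixture when the safe policy has a one-step exponential Lyapunov function of the queue lengths alone. In our notation this is the case $K=1$. Other methods confine learning to a bounded region and use a stabilizing policy outside it (Liu et al., 2022; Wang et al., 2026).

It is known that small perturbations can damage stability. Roberts et al. (1998) show that geometric ergodicity need not survive them. Vial & Subramanian (2019) compare restart probabilities with mixing times for finite reversible chains. Ayesta et al. (2025) prove transience of local learning rules in queues. The closest queueing result is by Gamarnik & Meyn (2010). They randomize between a stable and an unstable policy in one network, and obtain a stationary law with all polynomial moments but no exponential moment. We obtain the loss of polynomial moments and of recurrence, with matching guarantees over a whole class of systems.

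The distinction between adversaries that do and do not see future coins is standard in distributed computing (see Golab et al., 2011). Our drift arguments follow the passage-time method of Lamperti (1963) and Aspandiiarov et al. (1996). Our comparison chain for a known seed is a capped, noisy version of the random exchange process $y\mapsto\max\{y-1,\eta\}$. When $\Pr\{\eta>z\}\sim\kappa/z$ with $\kappa<1$, that process is recurrent (see Zerner, 2018) and has return-time exponent $1-\kappa$ (Denisov et al., 2022). This exponent reappears as the limit $K\to\infty$ of our second threshold.

### 1.3. Our contributions

We determine the critical exploration constants for every moment order $p\ge0$, under a refreshed seed (Theorem 3.3) and under an exposed seed (Theorem 3.4). The guarantees allow the adversary to control the learned policy completely. The main technical step bounds a system driven by an anticipating adversary by a Markov chain with independent inputs.

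We show that both thresholds are attained by single-server queues with a fixed learned policy. Finally, we give a protection that yields exponential return times without knowledge of $K$ or $\delta$ (Proposition 3.5). No subexponentially decaying exploration probability achieves this by itself (Proposition 4.3).

## 2. Model and Algorithm

### 2.1. Service system with affinity

The system is a discrete-time controlled Markov process. Its state $s_t$ comprises traffic and affinity variables, and its *backlog* $\|s\|\ge0$ is a measurable function of the state. Initial states are deterministic. Let
$$\tau_R=\inf\{t\ge0:\|s_t\|\le R\}.$$

### 2.2. Cooperative and Byzantine agents

Each slot is *safe* ($b_t=0$) or *exploratory* ($b_t=1$). In a safe slot, the cooperative agents follow $\pi^{\rm safe}$ and an adversary chooses the Byzantine actions. In an exploratory slot, the adversary chooses all actions. This covers every learning algorithm and every corruption of its parameters.

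The filtration $(\mathcal F_t)$ records the states, the variables $b_t$, and the adversary's information and choices through slot $t$. Given $\mathcal F_t$, the next state is drawn from the corresponding transition kernel.

For $p>0$, the system is **$p$-stable** if there is an $R$ such that $\mathbb E\tau_R^p<\infty$ for every initial state and every adversary. It is **$0$-stable** if the same holds with the requirement $\tau_R<\infty$ a.s. It is **exponentially stable** if there are $R$ and $\alpha>0$ such that $\mathbb Ee^{\alpha\tau_R}<\infty$ for every initial state and adversary.

For an irreducible chain with finitely many states below each backlog level and bounded backlog increments, $0$-stability is recurrence and $1$-stability is positive recurrence.

### 2.3. Policy mixture

Let $U_0,U_1,\dots$ be independent uniform variables on $(0,1)$, with $U_t$ measurable in $\mathcal F_t$. The mixture with constant $c>0$ sets
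$$b_t=\mathbf 1\{U_t\|s_t\|\le c\}.\tag{1}$$
Jiang et al. take $c=1$. We compare two information structures.

- **Exposed seed.** The whole sequence $U=(U_t)$ is $\mathcal F_0$-measurable.
- **Refreshed seed with period $m$.** The block $U_{jm},\dots,U_{jm+m-1}$ is revealed to everyone at time $jm$. It is independent of $\mathcal G_j=\sigma(\mathcal F_{jm-1},s_{jm})$, where $\mathcal F_{-1}$ is trivial.

The second structure models repeated use of an unpredictable common coin, such as that of Cachin et al. (2005).

We also consider a **ratchet at level $R$**. The agents keep a mark $M$, which equals $\infty$ initially and is reset to $\infty$ whenever $\|s_t\|\le R$. Above level $R$, exploration is permitted only if $\|s_t\|\le M$, and each exploration sets $M\leftarrow\|s_t\|/2$.

## 3. Stability Analysis

### 3.1. Assumptions

Fix $\delta>0$ and $K\ge1$. The class $\Sigma(\delta,K)$ consists of the systems that satisfy the following assumptions for some positive constants $D,\theta,R_0$.

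**Assumption 3.1.** Under all actions, $\big|\|s_{t+1}\|-\|s_t\|\big|\le D$.

**Assumption 3.2.** There is a measurable function $W$ with
$$\|s\|/\delta\le W(s)\le K\|s\|/\delta+D.\tag{2}$$
In every safe slot with $\|s_t\|>R_0$, and for all Byzantine actions,
$$\mathbb E\big[e^{\theta W(s_{t+1})}\mid\mathcal F_t\big]\le e^{\theta(W(s_t)-1)}.\tag{3}$$

The function $W$ measures the remaining recovery time. The parameter $\delta$ is the drain rate under the best affinity, and $K$ is the largest slowdown due to poor affinity.

Any geometric Lyapunov function whose logarithm grows linearly in $\|s\|$, from above and below, provides such a $W$. The function $\sum_ie^{\beta_i|x_i|}$ of Jiang et al. gives $K=1$ for the backlog $\max_i\beta_i|x_i|$.

### 3.2. Main results

For real $p$ and $r>0$, let $\varphi_p(r)=\int_1^rz^{p-1}dz$. Thus $\varphi_0=\log$, and $\varphi_p(r)=(r^p-1)/p$ otherwise. Define
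$$A_p=\max_{1\le r\le K}\frac{\varphi_p(r)}r,\qquad B_p=\int_1^Kz^{p-2}\,dz,$$
$$c_{\rm ref}(p)=\frac{\delta}{KA_p},\qquad c_{\rm exp}(p)=\frac{\delta}{KB_p}.$$
Both constants are infinite when $K=1$.

Our first result concerns the refreshed seed.

**Theorem 3.3.** *Let $p\ge0$, and let the seed be refreshed with any fixed period $m\ge1$.*

1. *If $c<c_{\rm ref}(p)$, every system in $\Sigma(\delta,K)$ is $p$-stable.*
2. *If $c>c_{\rm ref}(p)$, some system in $\Sigma(\delta,K)$ is not $p$-stable. It has one server, a fixed learned policy, and no Byzantine node.*

Our second result concerns the exposed seed.

**Theorem 3.4.** *Let $p\ge0$, and let the seed be exposed.*

1. *If $c<c_{\rm exp}(p)$, every system in $\Sigma(\delta,K)$ is $p$-stable.*
2. *If $c>c_{\rm exp}(p)$, some system in $\Sigma(\delta,K)$ is not $p$-stable. It has one server, a fixed learned policy, and one Byzantine router that can only discard arriving work.*

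*Table 1. Critical values of $c$ for $K>1$.*

| Return time | Refreshed seed | Exposed seed |
|---|---|---|
| Finite a.s. | $\delta/\log K$ if $K\le e$; $\ e\delta/K$ if $K\ge e$ | $\delta/(K-1)$ |
| Finite mean | $\delta/(K-1)$ | $\delta/(K\log K)$ |
| Finite second moment | $2\delta/(K^2-1)$ | $\delta/(K^2-K)$ |

The formulas have a simple interpretation. Put $\kappa=cK/\delta$. When the recovery time is $w$, an exploration that multiplies it by $r$ is available with probability at most about $\kappa/(rw)$. Without foresight, the backlog fixes $r$ before the coin is seen, which gives the maximum $A_p$. With foresight, $r$ can be fitted to the coin, which gives the integral $B_p$.

For $r>1$ we have $\varphi_p(r)/r<\int_1^rz^{p-2}dz$. Hence $c_{\rm exp}(p)<c_{\rm ref}(p)$ for all $p\ge0$ and $K>1$. Between the two values, there is a system that withstands every adversary under reseeding and fails once the seed is exposed. For the mean, exposure costs exactly the factor $K\log K/(K-1)$.

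An exploration probability $o(1/\|s\|)$ gives $p$-stability for every $p$, even with an exposed seed. Indeed, at large backlogs it explores in a subset of the slots selected by (1), for any $c>0$, and the adversary may imitate the safe policy in the others. Our next result gives exponential moments.

**Proposition 3.5.** *Every system in $\Sigma(\delta,K)$ is exponentially stable under the ratchet at a level $R\ge\max\{R_0,1\}$. This holds even if the adversary decides which permitted slots are exploratory.*

The proofs are given in Appendices A–B.

## 4. Case Studies

### 4.1. Scenario and setup

The *flush queue* has state $s=(u,v)\in\mathbb R_{\ge0}^2$ and backlog $u+v$. Here $u$ is cold work, whose cache entries were evicted, and $v$ is warm work. The warm fraction is the affinity state. The service rates satisfy $0<\nu<\mu$. Each slot has three steps:

1. The server may flush its cache, which replaces $(u,v)$ by $(u+v,0)$.
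2. If $u>0$, then $u$ becomes $(u-\nu)^+$. Otherwise $v$ becomes $(v-\mu)^+$.
3. A bounded amount $a_t\ge0$ of new work is added to $v$.

The safe policy never flushes. The learned policy $\pi^\circ$ flushes exactly when $u=0$. The function $H(s)=\mu\lceil u/\nu\rceil+v$ satisfies
$$\|s\|\le H(s)\le(\mu/\nu)\|s\|+\mu,\qquad H(s_{t+1})=H(s_t)-\mu+a_t,\tag{4}$$
where the identity holds in safe slots with $\|s_t\|>\mu$.

### 4.2. Stability analysis

The next criterion allows a flush to retain only a fraction $\sigma$ of the work. This variant is used in the proof of Theorem 3.4.

**Proposition 4.1.** *Let the arrivals be i.i.d. with mean $\lambda\in(0,\mu)$. Suppose that, for all large $v$, step 1 replaces $(0,v)$ by $(\sigma v,0)$ with conditional probability $h/v$ and otherwise does nothing. Here $\sigma$ is drawn afresh from a fixed law on $[\sigma_0,1]$, with $\sigma_0>0$. Ordinary flushes are allowed when $u>0$. If $p\ge0$ and*
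$$h\,\mathbb E\varphi_p(\sigma\lambda/\nu)>\mu-\lambda,\tag{5}$$
*then the following holds for all large $R$ and every initial backlog above $\lambda R/\nu$. If $p>0$, then $\mathbb E\tau_R^p=\infty$. If $p=0$, then $\Pr\{\tau_R=\infty\}>0$.*

**Example 4.2.** Take Bernoulli$(0.8)$ arrivals, $\mu=1$ and $\nu=1/2$, so that a warm job takes one slot and a cold job takes two. By (4), $W=H/\delta$ satisfies Assumption 3.2 with $K=2$, any $\delta<0.2$, and small $\theta$. The safe policy is geometrically ergodic. Started empty, it never holds more than one job.

Now use $c=1$, with an untrained learned policy that flushes with probability $1/2$. Then $h=1/2$ and $\sigma=1$. Condition (5) holds at $p=0$, because $\frac12\log1.6>0.23>0.2$. The empty state is reachable from every state, and it leads to $(0,2^n)$ for every $n$. The chain started empty is therefore irreducible and transient, and **its backlog tends to infinity almost surely**.

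This does not contradict Proposition 3.9 of Jiang et al., whose Lyapunov assumption fails in cold states. It shows that their assumption cannot be weakened to geometric ergodicity of the safe policy.

**Proposition 4.3.** *In the queue of Example 4.2, run $\pi^\circ$ with probability $\epsilon(\|s\|)>0$ and the safe policy otherwise. If $\log(1/\epsilon(x))=o(x)$, the queue is not exponentially stable.*

## 5. Conclusions

When recovery time depends on affinity, $1/\|s\|$ is the critical order of exploration, and its constant decides stability. A permanently shared seed lowers the admissible constant by an explicit factor. Reseeding at any fixed period removes this loss, and a ratchet restores exponential return times.

The thresholds are worst-case over $\Sigma(\delta,K)$ and are approached in heavy traffic, so a particular system may tolerate more exploration. We have not settled the behavior exactly at the thresholds, and we make no claim about convergence of the learning parameters.

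# Appendices

Throughout, $W_t=W(s_t)$, $\kappa=cK/\delta$ and $D'=D+KD/\delta$. Assumption 3.1 and (2) give, in every slot,
$$W_{t+1}\le K\|s_t\|/\delta+D'.\tag{6}$$

## A. Technical Lemmas

### A.1. Passage times

The following lemma is standard (Aspandiiarov et al., 1996). We include a proof.

**Lemma A.1.** *Let $q,\eta,R>0$. Let $Y_t\ge0$ be adapted, with $\mathbb EY_0^q<\infty$, and put $T=\inf\{t:Y_t\le R\}$. Suppose that*
$$\mathbb E[Y_{t+1}^q\mid\mathcal F_t]\le Y_t^q-\eta Y_t^{q-1}\quad\text{on }\{T>t\}.$$
*Then $\Pr\{T>n\}=O(n^{-q})$.*

*Proof.* Suppose $q\le1$. The process $Y_{t\wedge T}^q$ is a nonnegative supermartingale, so $\Pr\{\sup_{t\le T}Y_t>n\}\le n^{-q}\mathbb EY_0^q$. Summing the drift inequality gives $\eta\,\mathbb E\sum_{t<T}Y_t^{q-1}\le\mathbb EY_0^q$. If $T>n$ and $\sup_{t\le T}Y_t\le n$, this sum is at least $n^q$. Markov's inequality completes this case.

Suppose $q>1$. On $\{T>t\}$, the conditional $L^q$ norm of $Y_{t+1}$ is at most $Y_t(1-\eta/Y_t)^{1/q}\le Y_t-\eta/q$. By Minkowski's inequality, $(Y_{t\wedge T}+\eta(t\wedge T)/q)^q$ is a supermartingale. Hence $\mathbb ET^q<\infty$. ∎

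### A.2. Safe runs

Fix $R\ge R_0$ and any adapted sequence $(b_t)$. An index $t\ge-1$ *opens a run* if $t=-1$, or if $b_t=1$ and $t<\tau_R$. The run ends at
$$e(t)=\inf\{n\ge t+1:b_n=1\text{ or }n=\tau_R\}.$$
Its *overshoot* is
$$\Delta_t=\sup_{t+1\le n\le e(t)}\big(W_n-W_{t+1}+n-t-1\big)\ge0.\tag{7}$$
Set $\Delta_t=0$ if $t$ does not open a run.

**Lemma A.2.** *For $z>0$, we have $\Pr\{\Delta_t\ge z\mid\mathcal F_{t+1}\}\le e^{-\theta z}$. With an exposed seed, an extension of the probability space carries i.i.d. exponential variables $(\xi_t)_{t\ge-1}$ of rate $\theta$, independent of $U$, such that $\Delta_t\le\xi_t$ for all $t$.*

*Proof.* Suppose $t$ opens a run. By (3), the process $\exp\{\theta(W_n-W_{t+1}+n-t-1)\}$, for $n\ge t+1$ and stopped at $e(t)$, is a nonnegative supermartingale starting at $1$. The maximal inequality gives the first claim.

For the second claim, adjoin independent uniform variables $V_t$, and put $\mathcal H_t=\sigma(U;\ \Delta_j,V_j,\ j<t)$. The event that $t$ opens a run belongs to $\mathcal F_t$. On this event all earlier runs have ended by time $t$, so their overshoots are determined by $\mathcal F_t$. Since $U$ is $\mathcal F_0$-measurable, the first claim yields
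$$\Pr\{\Delta_t\ge z\mid\mathcal H_t\}\le e^{-\theta z}\qquad(z\ge0).$$
Using a regular conditional law, define
$$Q_t=\Big(\Pr\{\Delta_t>z\mid\mathcal H_t\}+V_t\Pr\{\Delta_t=z\mid\mathcal H_t\}\Big)\Big|_{z=\Delta_t}.$$
This is the distributional transform, so $Q_t$ is uniform conditionally on $\mathcal H_t$ (Rüschendorf, 2009). It is also $\mathcal H_{t+1}$-measurable. The $Q_t$ are therefore i.i.d. and independent of $U$. Since $Q_t\le e^{-\theta\Delta_t}$, we may take $\xi_t=-\theta^{-1}\log Q_t$. ∎

## B. Proofs of the Main Results

We first prove the two guarantees, then the instability results, and finally the statements on exponential moments.

### B.1. Proof of Theorem 3.3, part 1

We have $\kappa A_p<1$. By continuity, choose $q>p$ with $\kappa A_q<1$. After adding a constant to $W$ and enlarging $D$, we may assume $W\ge q/\theta$. The map $y\mapsto(\theta^{-1}\log y)^q$ is increasing and concave on $[e^q,\infty)$.

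Consider block $j$, and write
$$x=\|s_{jm}\|,\qquad w=W_{jm},\qquad z=Kx/\delta,\qquad r=z/w.$$
By (2), $1-D/w\le r\le K$. Take $w$ large, so that $x-mD>R_0$. Let $\Gamma$ be the event that some coin of the block is at most $c/(x-mD)$. Then
$$\Gamma\in\mathcal F_{jm},\qquad\Pr\{\Gamma\mid\mathcal G_j\}\le\frac{mc}{x-mD}.$$

Outside $\Gamma$, all $m$ slots are safe, whatever the adversary does. Iterating (3) and applying Jensen's inequality gives $\mathbb E[W_{jm+m}^q\mid\mathcal F_{jm}]\le(w-m)^q$ there.

On $\Gamma$, we have $W_{jm+m}\le z+C$, where $C=D+KmD/\delta$. Since $z+C\ge w$, it follows that
$$
\begin{aligned}
\mathbb E[W_{jm+m}^q\mid\mathcal G_j]
&\le(w-m)^q+\frac{mc}{x-mD}\big((z+C)^q-(w-m)^q\big)\\
&=w^q+qm\,w^{q-1}\Big(-1+\kappa\frac{\varphi_q(r)}r+O(1/w)\Big).
\end{aligned}
$$
The second line uses $c/x=\kappa/z$, and the error is uniform in $r$.

We have $\varphi_q(r)/r\le A_q$ on all of $(0,K]$, because the left side is negative for $r<1$. Hence Lemma A.1 applies to $Y_j=W_{jm}$ and the filtration $(\mathcal G_j)$, at a level $R$ that does not depend on the adversary. By (2), $\tau_{\delta R}\le mT$. Its tail is $O(n^{-q})$ with $q>p$, which proves $p$-stability. ∎

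### B.2. Proof of Theorem 3.4, part 1

Choose $q>p$ with $\kappa B_q<1$.

**Comparison chain.** Apply Lemma A.2 with $R=R_0$. Define $y_0=W_0+\xi_{-1}$ and
$$y_{t+1}=\max\Big\{y_t-1,\ \min\{\kappa/U_t,\,Ky_t\}+D'+\xi_t\Big\}.\tag{8}$$
The pairs $(U_t,\xi_t)$ are i.i.d. and independent of $y_0$. Thus $(y_t)$ is a Markov chain in its own filtration, although $(s_t)$ may depend on future coins.

**Domination.** We claim that $W_n\le y_n$ for all $n\le\tau_{R_0}$, and argue by induction on $n$. Let $t<n$ be the last index that opens a run, so that $n\le e(t)$.

If $t\ge0$, then $\|s_t\|\le c/U_t$ by (1). Also $\|s_t\|\le\delta W_t\le\delta y_t$ by (2) and the induction hypothesis. Therefore (6) gives
$$W_{t+1}+\Delta_t\le\min\{\kappa/U_t,Ky_t\}+D'+\xi_t\le y_{t+1}.$$
For $t=-1$, the bound $W_0+\Delta_{-1}\le y_0$ holds by definition. In both cases, (7) and (8) yield
$$W_n\le y_{t+1}-(n-t-1)\le y_n.$$

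**Drift.** Given $y_t=y$, let $J=\min\{\kappa/U_t,Ky\}+D'+\xi_t$. For large $y$,
$$\mathbb E[y_{t+1}^q\mid y_t=y]=(y-1)^q+q\int_{y-1}^\infty z^{q-1}\Pr\{J>z\}\,dz.$$
Splitting according to whether $D'+\xi_t>\sqrt z$ gives
$$\Pr\{J>z\}\le e^{-\theta(\sqrt z-D')}+\frac{\kappa}{z-\sqrt z}\,\mathbf 1\{z-\sqrt z<Ky\}.$$
The first term contributes $o(y^{q-1})$ to the integral. The second contributes at most
$$(1+o(1))\,\kappa\int_{y-1}^{Ky+O(\sqrt y)}z^{q-2}dz=y^{q-1}\big(\kappa B_q+o(1)\big).$$
Consequently,
$$\mathbb E[y_{t+1}^q\mid y_t=y]\le y^q-q\,y^{q-1}\big(1-\kappa B_q-o(1)\big).$$

By Lemma A.1, the time $T$ at which $y$ first falls to a sufficiently large level $R$ has tail $O(n^{-q})$. This level does not depend on the adversary. Either $\tau_{R_0}<T$, or domination gives $\|s_T\|\le\delta R$. Hence $\tau_{\max\{R_0,\delta R\}}\le T$, which proves $p$-stability. ∎

### B.3. Proof of Proposition 4.1

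Condition (5) forces $\lambda>\nu$. Set $q=p$ if $p>0$, and take $q<0$ close to zero if $p=0$. By continuity, we may choose $q$ and $k\in(1,\lambda/\nu)$ so that
$$h\,\mathbb E\varphi_q(k\sigma)>\mu-\lambda.$$
Let $G=ku+v$, so that $\|s\|\le G\le k\|s\|$. Write $G'$ for its next value. The expectations below are conditional on the past, and the error terms are uniform as $G\to\infty$.

Suppose $u>0$. A flush cannot decrease $G$, so $G'\ge G-k\nu+a_t$. Hence
$$\mathbb E\varphi_q(G')-\varphi_q(G)\ge G^{q-1}\big(\lambda-k\nu+o(1)\big).$$

Suppose $u=0$. With probability $h/G$ we have $G'=k\sigma G+O(1)$, and otherwise $G'=G-\mu+a_t$. Since $\varphi_q(k\sigma G)-\varphi_q(G)=G^q\varphi_q(k\sigma)$,
$$\mathbb E\varphi_q(G')-\varphi_q(G)=G^{q-1}\big(\lambda-\mu+h\,\mathbb E\varphi_q(k\sigma)+o(1)\big).$$

Both drifts are positive for large $G$. Thus $\varphi_q(G_{t\wedge\tau_R})$ is a submartingale for all large $R$.

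Suppose the conclusion fails, so that in particular $\tau_R<\infty$ a.s. If $p=0$, the submartingale is bounded above by $1/|q|$. If $p>0$, the backlog grows at most linearly, so the submartingale is bounded above by a constant times the integrable variable $(1+\tau_R)^p$. In either case, the reverse Fatou lemma gives
$$\varphi_q(G_0)\le\mathbb E\varphi_q(G_{\tau_R})\le\varphi_q(kR).$$
This contradicts $G_0>\lambda R/\nu>kR$. ∎

Since $\tau_R$ is nonincreasing in $R$, the conclusion of Proposition 4.1 rules out $p$-stability.

### B.4. Proof of Theorem 3.3, part 2

Choose $r\in(1,K]$ with $\kappa\varphi_p(r)/r>1$. Take the flush queue with learned policy $\pi^\circ$, a large rate $\nu$, the rate $\mu=r\nu$, and constant arrivals $\lambda=\mu-\delta r/K$. By (4), $W=KH/(\delta r)$ satisfies (2) and (3). The queue therefore belongs to $\Sigma(\delta,K)$.

Proposition 4.1 applies with $h=c$ and $\sigma=1$. Condition (5) reads $c\,\varphi_p(\lambda/\nu)>\delta r/K$. It holds for large $\nu$, because $\lambda/\nu\to r$. ∎

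### B.5. Proof of Theorem 3.4, part 2

Take the flush queue with learned policy $\pi^\circ$, a large rate $\nu$, and $\mu=K\nu$. In every slot the Byzantine router is offered work $\lambda=\mu-\delta$ and forwards an amount $a_t\in[0,\lambda]$. By (4), $W=H/\delta$ satisfies (2) and (3) for every behavior of the router. The queue therefore belongs to $\Sigma(\delta,K)$.

**A nominal queue.** Define an auxiliary queue $\hat s_t$ with constant arrivals $\lambda$. In state $(0,\hat v)$, if $U_t\le cK/\hat v$, step 1 replaces the state by
$$\big(\min\{\hat v,\,c/U_t\},\,0\big).$$
There are no other flushes.

For $\hat v>cK$, this is the process of Proposition 4.1 with $h=cK$ and $\sigma=\min\{1,1/(KV)\}$, where $V$ is uniform. As $\nu\to\infty$, the left side of (5) tends to
$$cK\,\mathbb E\varphi_p\big(\min\{K,1/V\}\big)=cK\int_1^Kz^{p-1}\cdot\frac1z\,dz=cKB_p>\delta.$$
Fix $\nu$ large enough that (5) holds, and put $R_1=\max\{\mu,c\}$.

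Start both queues at the same state $(x,0)$, with $x$ large. We construct a router strategy for which
$$\|s_t\|\ge\|\hat s_t\|/K\quad\text{for all }t\le\hat\tau_{KR_1},\tag{9}$$
where $\hat\tau$ denotes the nominal hitting time. This gives $\tau_R\ge\hat\tau_{KR}$ for all $R\ge R_1$, and Proposition 4.1 then completes the proof.

**Cycles.** A cycle begins in a slot in which both queues hold the same state $(x,0)$ just before service. Number the slots and coins from $j=0$ at this slot, and let $n=\lceil x/\nu\rceil$. The cold work is gone at the start of slot $n$, and $\pi^\circ$ does not flush in slots $1,\dots,n-1$.

Let $\ell\ge1$ be the first slot in which the nominal queue has backlog at most $KR_1$ or undergoes a replacement. For $n\le j\le\ell$, the nominal state at the start of slot $j$ is $(0,\hat v_j)$, where
$$\hat v_j=\lambda j-\mu(j-n).$$
In particular, $\ell$ is finite. The router can compute $\ell$ and $U_\ell$ from the seed.

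If the nominal backlog at $\ell$ is at most $KR_1$, the router forwards all work. For $n\le j<\ell$ we have $U_j>cK/\hat v_j\ge c/\hat v_j$, so the real queue does not explore. The two queues agree through time $\ell$, and the construction ends.

Otherwise $\ell\ge n$, and the nominal queue retains the amount $x'=\min\{\hat v_\ell,c/U_\ell\}\in[\hat v_\ell/K,\hat v_\ell]$. In slots $0,\dots,\ell-1$, the router forwards the constant amount
$$a=\lambda-(\hat v_\ell-x')/\ell.$$
Since $\hat v_\ell\le\lambda\ell$, we have $\lambda/K\le a\le\lambda$.

**Verification.** For $j<n$, the real backlog is $x-\nu j+aj\ge(x-\nu j+\lambda j)/K$. So (9) holds in these slots.

For $n\le j\le\ell$, put $v_j=aj-\mu(j-n)$. The difference $v_j-\hat v_j/K$ is affine in $j$. It is nonnegative at $j=n$ because $a\ge\lambda/K$, and at $j=\ell$ because $v_\ell=x'$. Hence
$$v_j\ge\hat v_j/K>R_1\ge\mu\qquad(n\le j\le\ell).$$
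For $n\le j<\ell$, we also have $U_j>cK/\hat v_j\ge c/v_j$. By induction on $j$, these slots are safe, the server removes the full amount $\mu$, and the real state is $(0,v_j)$. This proves (9) through slot $\ell$.

Finally, $U_\ell v_\ell=U_\ell x'\le c$. Slot $\ell$ is therefore exploratory, and $\pi^\circ$ flushes. Both queues now hold $(x',0)$ before service, so the next cycle begins. ∎

### B.6. Proof of Proposition 3.5

Use the runs of Appendix A.2 at level $R$. Let $\Delta^{(0)}$ be the overshoot of the initial run. Let $\Delta^{(i)}$ be the overshoot after the $i$th exploration before $\tau_R$, or zero if there is none. Apply the first claim of Lemma A.2 on each event that the $i$th exploration occurs at time $t$. It shows that $\Delta^{(i)}$ has conditional tail at most $e^{-\theta z}$, given the earlier overshoots.

Put $Z=W_0+\Delta^{(0)}$, and let $x_i$ be the backlog at the $i$th exploration. By (7) and (2), the initial run lasts at most $Z$ slots, and $x_1\le\delta Z$. The ratchet gives $\sum_ix_i\le2\delta Z$. Each $x_i$ exceeds $1$, so there are at most $2\delta Z$ explorations.

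By (6) and (7), run $i$ lasts at most $Kx_i/\delta+D'+\Delta^{(i)}$ slots. Therefore
$$\tau_R\le(1+2K)Z+\sum_{1\le i\le2\delta Z}\big(1+D'+\Delta^{(i)}\big).$$
For $0<\alpha\le\theta/2$, the conditional mean of $e^{\alpha\Delta^{(i)}}$ is at most $\theta/(\theta-\alpha)\le e^{2\alpha/\theta}$. It follows that
$$\mathbb E[e^{\alpha\tau_R}\mid Z]\le e^{C\alpha Z},\qquad C=1+2K+2\delta(1+D'+2/\theta).$$
The right side is integrable when $C\alpha<\theta$. ∎

### B.7. Proof of Proposition 4.3

Fix $\alpha>0$ and $R$, and put $\eta=\alpha/4$. After a flush at $(0,x)$, with $x$ an integer, the queue reaches $(0,x')$ in $2x$ slots, where $x'$ is Binomial$(2x,0.8)$. By the law of large numbers, with probability tending to one, $x'\ge3x/2$ and the backlog stays above $R$ throughout.

Hence there is an integer $x_0>R$ with the following property. For every integer $x\ge x_0$, the flush and this outcome occur together with probability at least $\epsilon(x)/2\ge e^{-\eta x}$.

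Fix an integer $L>x_0$. We claim that, for $x_0\le x<L$, the backlog reaches $L$ from $(0,x)$ before $\tau_R$ with probability at least $e^{-\eta(3L-2x)}$. This follows by downward induction on $x$. If $x'\ge L$, use $x\le3L-2x$. If $3x/2\le x'<L$, use $x+3L-2x'\le3L-2x$.

The backlog falls by at most one per slot. Starting from $(0,x_0)$, we therefore have
$$\mathbb Ee^{\alpha\tau_R}\ge e^{\alpha(L-R)-3\eta L}=e^{\alpha L/4-\alpha R}.$$
Letting $L\to\infty$ shows that this expectation is infinite. ∎
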